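# Error Asymmetry in Long Causal Chains: A Three-Quarter Law for Independent Stationary Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The error asymmetry theorems of Blöbaum et al. concern a monotone function observed under small noise. We derive an asymmetry for causes that act through $n$ hidden mechanisms, which need not be monotone and whose noise need not be additive or small. The mechanisms are independent, identically distributed conditional densities on the line. They are spatially stationary, with finite range of dependence and an exponential envelope. The cause is spread over a window whose length tends to infinity before $n$ does.

After centering, guessing that cause and effect are equal has mean squared error $Dn$. Up to $o(\sqrt n)$, the best causal predictor saves $\chi_E\sqrt{Dn/\pi}$ and the best anticausal predictor saves $(\frac34\chi_E+\frac14\chi_C)\sqrt{Dn/\pi}$. Here $\chi_C$ and $\chi_E$ measure the roughness of the cause and effect densities. For a uniform cause and nondegenerate mechanisms, the ratio of the savings therefore tends to $3/4$. The asymmetry reverses when $\chi_C>\chi_E$. When the causal regression function is monotone, we also determine the error of its inverse.

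## 1 Introduction

Is it intrinsically easier to predict an effect than to recover its cause? Blöbaum, Washio and Shimizu [1] argued that it is, as a consequence of the independence of cause and mechanism. They compared a monotone data generating function with its inverse under small additive noise. A later paper [2] compared the optimal predictors, again in the small noise limit, and turned the comparison into a method of causal inference.

Both results impose their model on the observed pair. A cause, however, usually acts through many unobserved steps, and additive noise models are not closed under composition [3]. It is the individual steps that one expects to be independent. We ask what their independence implies for the two ends of the chain.

For long chains of stationary mechanisms, the answer depends on the mechanisms through only two numbers. These are the variance $D$ of one step and the roughness $\chi_E$ that the chain imprints on the effect density. Let $\chi_C$ be the roughness of the cause density and put $\lambda_n=\sqrt{Dn/\pi}$. Under the assumptions of Section 2.3, the errors on a long window are as follows.

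| Predictor | Mean squared error, up to $o(\sqrt n)$ |
|---|---|
| Best causal predictor | $Dn-\chi_E\lambda_n$ |
| Best anticausal predictor | $Dn-(\frac34\chi_E+\frac14\chi_C)\lambda_n$ |
| Inverse of the causal regression function, if monotone | $Dn+(1-\frac1{\sqrt2})\chi_E\lambda_n$ |

The first row is the continuous-space form of a known fact about random walks in random environments [7, 8]. The second row is the main result. It and the third are, to our knowledge, new. The gaps have relative size $n^{-1/2}$, and the theorem makes no claim about short chains or windows of fixed length.

## 2 Background and Problem Setting

### 2.1 Causal structure and notation

We consider real variables
$$C=X_0\to X_1\to\dots\to X_n=E,$$
of which only $C$ and $E$ are observed. Given $X_{j-1}=x$, the variable $X_j$ has density $K_j(x,\cdot)$. We call $K_j$ a *link*. The cause has density proportional to a *profile* $\rho_0\ge0$ on a window $[0,\ell]$.

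The profile and the links are jointly measurable random functions. They are drawn once and then fixed, and all predictors may depend on them. The symbols $\mathbb E$ and $\|\cdot\|_q$ refer to this draw, and $\mathcal F_j$ is generated by $\rho_0,K_1,\dots,K_j$. Lebesgue norms are written $|f|_q$. We use
$$\langle\nu,f\rangle=\int\nu f,\qquad \nu K(y)=\int\nu(x)K(x,y)\,dx,\qquad Kf(x)=\int K(x,y)f(y)\,dy,$$
together with $K_{s,n}=K_{s+1}\cdots K_n$ and $\rho_n=\rho_0K_{0,n}$. A superscript $\circ$ refers to the uniform profile $\rho_0\equiv1$.

Fourier transforms are $\hat f(\omega)=\int e^{i\omega v}f(v)\,dv$. For a stationary field $F$ we write $\|F\|_q$ for $\|F(0)\|_q$. Its spectral density is the Fourier transform of its covariance. We set $0/0=0$.

### 2.2 Problem setting

We compare the three predictors discussed in [1].

- *Causal regression* uses the conditional mean $\Phi(C)$ of $E$ given $C$.
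- *Reverse regression* uses the conditional mean of $C$ given $E$.
- *Inverse regression* uses $\Phi^{-1}(E)$, where $\Phi^{-1}(y)=\inf\{x:\Phi(x)\ge y\}$. We consider it only for nondecreasing $\Phi$.

A discrete example shows what to expect.

**Example (Classification chain):** Let each variable take $d$ values. Let the rows of all links be independent Dirichlet$(\alpha,\dots,\alpha)$ vectors, and let the law $\pi$ of $C$ be an independent Dirichlet$(\beta,\dots,\beta)$ vector. Use the same loss in both directions, and average the optimal errors over the draw.

**Error analysis:** If $\beta=d\alpha$, the table $\pi_iK_1(i,j)$ is Dirichlet with all parameters $\alpha$, so its law is invariant under transposition [4]. By induction the reversed chain has the same law as the original, and the two errors agree.

The causal error is linear in $\pi$, so its mean does not depend on $\beta$. The anticausal error is concave and homogeneous of degree one in $\pi$. Its mean is therefore unchanged if $\pi$ is replaced by $G/(d\beta)$, where $G$ has independent Gamma$(\beta)$ entries. For $\beta<\beta'$, the beta–gamma coupling makes $G'/\beta'$ a conditional expectation of $G/\beta$. By Jensen's inequality, the mean anticausal error is nondecreasing in $\beta$.

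A regular cause distribution thus favors the causal direction, and an irregular one favors the anticausal direction. This argument needs an exact symmetry that general mechanisms lack. We will find such a threshold without it.

### 2.3 Assumptions

**Independence of mechanisms and cause.** The links are independent and identically distributed, and they are independent of $\rho_0$.

**No preferred location.** The laws of $\rho_0(\cdot+t)$ and $K_j(\cdot+t,\cdot+t)$ do not depend on $t$. There is an $R<\infty$ such that the restrictions of $x\mapsto K_j(x,\cdot)$ to two sets at distance greater than $R$ are independent. The same holds for $x\mapsto\rho_0(x)$.

**Bounded densities.** For some constant $B\ge1$,
$$K_j(x,y)\le Be^{-|y-x|/B},\qquad \rho_0\le B,\qquad \mathbb E\rho_0(x)=1.\tag{1}$$

These assumptions are in force from now on. The mean link is $P(x,y)=\mathbb EK_j(x,y)=p(y-x)$. Subtracting a multiple of $j$ from $X_j$, we may assume that $p$ has mean zero. Let $D>0$ be its variance and $p_k$ its $k$-fold convolution. The nonlinear part of the regression function of a link, and its covariance, are
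$$b_j(x)=\int(y-x)K_j(x,y)\,dy,\qquad c(z)=\mathbb E\,b_j(0)b_j(z).$$
The field $b_j$ is bounded and centered, and $c$ vanishes outside $[-R,R]$.

The *roughness* of a profile is the variance of its mass per unit length:
$$\chi_C=\lim_{a\to\infty}\frac1a\operatorname{Var}\int_0^a\rho_0,\qquad \chi_E=\lim_{a\to\infty}\lim_{n\to\infty}\frac1a\operatorname{Var}\int_0^a\rho_n.$$
The spectral density of $\rho_0$ is bounded and continuous, and $\chi_C$ is its value at zero. The existence of $\chi_E$ is proved below.

## 3 Analysis of Regression Problems

Constants in $\lesssim$ depend only on the laws of the profile and of a link. Subscripts indicate further dependence.

### 3.1 Expected prediction error

Define
$$m_n(x)=\Phi(x)-x,\qquad M_{s,n}(y)=\int\rho_s(x)(y-x)K_{s,n}(x,y)\,dx,\qquad V_{s,n}=\mathbb E\frac{M_{s,n}(0)^2}{\rho_n(0)}.$$
For nondecreasing $\Phi$, put $\iota=-\Phi^{-1}(0)$.

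**Lemma 1.** *Fix $n$ and let $\ell\to\infty$. Almost surely, the mean square of $E-C$ tends to $Dn$, the ratio of the variances of $E$ and $C$ tends to $1$, and the mean squared errors of the three predictors tend to*
$$\mathcal E_{E|C}=Dn-\|m_n\|_2^2,\qquad \mathcal E_{C|E}=Dn-V_{0,n},$$
$$\mathcal E_{\rm inv}=Dn-2\,\mathbb E[M_{0,n}(0)\iota]+\mathbb E[\rho_n(0)\iota^2].$$

**Proof.** Finite range implies ergodicity, so $\ell^{-1}\int_0^\ell\rho_0\to1$. Apart from this normalization, the mean square of $E-C$, the causal error and the inverse error are averages over $x\in[0,\ell]$ of bounded stationary fields. The ergodic theorem gives their limits. For the inverse error, stationarity lets us place $y$ rather than $x$ at the origin. The variance ratio tends to $1$ because the variance of $C$ diverges while that of $E-C$ stays bounded.

For reverse regression put
$$G_I(y)=\min_a\int_I(x-a)^2\rho_0(x)K_{0,n}(x,y)\,dx.$$
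The error is $\int G_{[0,\ell]}/\int_0^\ell\rho_0$. By (1), points $y\notin[0,\ell]$ contribute $O_n(1)$ to the numerator. We have $G_{[0,\ell]}\le G_{\mathbb R}$ everywhere, and $G_{[0,\ell]}(y)\ge G_{[y-A,y+A]}(y)$ on $[A,\ell-A]$. Apply the ergodic theorem and let $A\to\infty$. The limit is $\mathbb EG_{\mathbb R}(0)=Dn-V_{0,n}$. □

### 3.2 How the links transport a density

Since $p$ is a bounded density with exponential tails, $\hat p\in L^2$. Moreover, for some $a_0>0$,
$$|\hat p(\omega)|\le e^{-a_0\min(1,\omega^2)},\qquad \hat p'(\omega)=-D\omega+O(\omega^2),\qquad \hat p(\omega/\sqrt k)^k\to e^{-D\omega^2/2}.\tag{2}$$
We evaluate Fourier integrals containing a high power $\hat p^k$ in the usual way. The range $|\omega|>1$ is exponentially small. On $|\omega|\le1$ we rescale by $\sqrt k$ and use (2) with dominated convergence.

For martingale differences $d_i$ and fixed $q\ge2$, we use two forms of Burkholder's inequality [5, Theorems 2.10 and 2.11], the first combined with Minkowski's inequality:
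$$\Big\|\sum d_i\Big\|_q^2\lesssim\sum\|d_i\|_q^2,\qquad \mathbb E\Big|\sum d_i\Big|^q\lesssim\mathbb E\Big(\sum\mathbb E[d_i^2\mid\text{past}]\Big)^{q/2}+\mathbb E\max_i|d_i|^q.\tag{3}$$

Put $\gamma_f(x)=B\int e^{-|v|/B}|f(x+v)-f(x)|\,dv$. Then $|(K_j-P)f|\le\gamma_f$.

**Lemma 2.** *(a) If $(\nu,f)$ is independent of $K_j$ and $2\le q\le3$, then*
$$\|\langle\nu,(K_j-P)f\rangle\|_q^2\lesssim\int\|\nu(x)\gamma_f(x)\|_q^2\,dx.$$
*(b) We have $\sum_{k\ge0}|\gamma_{P^kf}|_2^2\lesssim|f|_2^2$. For a stationary field $g$, likewise $\sum_{k\ge0}\|\gamma_{P^kg}\|_2^2\lesssim\|g\|_2^2$.*

**Proof.** (a) Cut the line into intervals of length $R+1$. Given $(\nu,f)$, the contributions of the even intervals are independent and centered, as are those of the odd intervals. Apply (3), and then the Minkowski and Cauchy–Schwarz inequalities on each interval.

(b) By Cauchy–Schwarz, Plancherel and (2),
$$|\gamma_f|_2^2\lesssim\int\min(1,\omega^2)|\hat f|^2\lesssim|f|_2^2-|Pf|_2^2.$$
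The sum telescopes. For $g$, use its spectral measure in place of $|\hat f|^2d\omega$. □

If the fields $\nu_j$ are stationary and $\mathcal F_j$-measurable and $f\in L^1\cap L^2$ is deterministic, Lemma 2 and (3) give
$$\Big\|\sum_{j=s+1}^n\langle\nu_{j-1},(K_j-P)P^{n-j}f\rangle\Big\|_q\lesssim|f|_2\max_{s\le j<n}\|\nu_j\|_q.\tag{4}$$

Next we show that a block of links spreads mass. Put $r_0=1$ and, for $L\ge1$,
$$r_L=\mathbb E\int K_{0,L}(0,y)^2dy=\mathbb E\int K_{0,L}(x,0)^2dx.$$
Run two conditionally independent copies of the chain through the same links, and let $Z_j$ be their difference. Averaged over the links, $Z$ is a Markov chain and a martingale. Write $\mathbf E_z$ for its expectation when $Z_0=z$.

**Lemma 3.** *For $n\ge1$, $\sup_z\mathbf E_z\sum_{j<n}(1+|Z_j|)^{-3}\lesssim\sqrt n$ and $\sum_{L\le n}r_L\lesssim\sqrt n$.*

**Proof.** Given the past, an increment of $Z$ has density at most $B$ and uniformly exponential tails. For a suitable constant $A$, its modulus therefore lies in $[1/(8B),A]$ with probability at least $1/2$.

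The function $h(z)=\sqrt{1+z^2}$ is convex, with $h''=(1+z^2)^{-3/2}$. By Taylor's formula, the conditional mean of $h(Z_{j+1})-h(Z_j)$ is at least a constant times $(1+|Z_j|)^{-3}$. Also $\mathbf E_zh(Z_n)-h(z)\le\mathbf E_z|Z_n-z|\le2\sqrt{Dn}$. This proves the first bound. Applying (1) to the last link gives $r_L\lesssim\mathbf E_0(1+|Z_{L-1}|)^{-3}$, which proves the second. □

Hence there is a constant $A_0$ such that every interval $[N,2N]$ with $N\ge1$ contains an integer $L$ with $r_L\le A_0L^{-1/2}$. Call such an $L$ *good*.

We will repeatedly split off the last $L$ links, writing
$$w(x)=K_{n-L,n}(x,0),\qquad\bar w=\int w.$$
Then $w$ is independent of $\mathcal F_{n-L}$, and
$$w\le B,\qquad\mathbb E\bar w=1,\qquad\mathbb E|w|_2^2=r_L,\qquad\rho_n(0)=\langle\rho_{n-L},w\rangle.$$

**Lemma 4.** *For $q\in\{2,9/4\}$ and $f\in L^1\cap L^2$, uniformly in $n$ and $1\le L\le n$,*
$$\|\rho_n\|_q\lesssim1,\qquad\|\langle\rho_n-1,f\rangle\|_q\lesssim|f|_2,\qquad\|\rho_n(0)-\bar w\|_2^2\lesssim r_L.\tag{5}$$
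*The functions $u_n(z)=\mathbb E\rho_n(0)\rho_n(z)$ converge uniformly to a limit $u$ that does not depend on the law of $\rho_0$.*

**Proof.** Telescoping gives
$$\rho_n-1=(\rho_0-1)P^n+\sum_{j=1}^n\rho_{j-1}(K_j-P)P^{n-j}.\tag{6}$$
Treat the first term by the interval splitting of Lemma 2(a), and the sum by (4). This yields
$$\|\langle\rho_n-1,f\rangle\|_q\lesssim|f|_2\max_{j\le n}\|\rho_j\|_q.\tag{7}$$
Apply (7) at time $n-L$, conditionally on $f=w$. We obtain
$$\|\rho_n(0)-\bar w\|_2\le A\sqrt{r_L}\max_{j<n}\|\rho_j\|_2$$
for a constant $A$. Fix $L$ with $A\sqrt{r_L}\le1/2$. By (1), $\bar w$ and $\rho_0,\dots,\rho_L$ are bounded. Induction gives $\sup_n\|\rho_n\|_2<\infty$. This proves (5) for $q=2$, with its last bound valid for every $L$.

Now let $L$ be good and $n\ge L$. We have $\int_{|x|\le L}w\le2BL$ and
$$\Big\|\int_{|x|>L}w\Big\|_2\le\int_{|x|>L}\sqrt{Bp_L}\lesssim L^{-3/2}\Big(\int x^4p_L\Big)^{1/2}\lesssim L^{-1/2}.$$
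Thus $\mathbb E(\rho_n(0)-2B^2L)_+^2\lesssim L^{-1/2}$. For $1\le n<L$, the same bound follows in the same way from $\rho_n(0)\le B\int K_{0,n}(x,0)\,dx$. Since every interval $[N,2N]$ contains a good $L$, we obtain $\mathbb P(\rho_n(0)>t)\lesssim t^{-5/2}$. Hence $\|\rho_n\|_{9/4}\lesssim1$, and (7) completes (5).

Finally, (5) gives $\sup_z|u_n(z)-u_L^\circ(z)|\lesssim\sqrt{r_L}$ for $n\ge L$. Let $L\to\infty$ through good values. □

We also need a spectral formula. Let $Q$ be a centered random kernel, dominated by an integrable function of $y-x$, whose row at $x$ is a shift-covariant function of $K_j(x,\cdot)$. Put $\theta(x,\omega)=\int Q(x,x+v)e^{i\omega v}dv$. By independence and Fubini's theorem, $\rho_{j-1}Q$ has spectral density
$$\int_{-R}^Ru_{j-1}(z)\,e^{i\omega z}\,\mathbb E\big[\theta(z,\omega)\overline{\theta(0,\omega)}\big]\,dz.\tag{8}$$
For $Q=K_j-P$, write $\kappa_j$ for $\theta$ and $\alpha_j(\omega)$ for (8). The function $\kappa_j$ and its first two $\omega$-derivatives are bounded, and
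$$\kappa_j(x,0)=0,\qquad\partial_\omega\kappa_j(x,0)=ib_j(x).\tag{9}$$

Call the links *nondegenerate* if $b_1(0)$ is not almost surely $0$ and $\rho_1^\circ(0)$ is not almost surely $1$. In words, a link can have a nonlinear regression function and can disturb the uniform profile.

**Lemma 5.** *The limit $\chi_E$ exists and equals $D^{-1}\int cu$. It is at least $D^{-1}\int c$, and it is positive for nondegenerate links.*

**Proof.** The terms of (6) are orthogonal. So $\rho_n$ has spectral density
$$s_0|\hat p|^{2n}+\sum_{j\le n}\alpha_j|\hat p|^{2(n-j)},$$
where $s_0$ is that of $\rho_0$. We have $\alpha_j\lesssim\min(1,\omega^2)$. By Lemma 4 and (9), $\alpha_j\to\alpha$ with $\alpha(\omega)=\omega^2\int cu+O(|\omega|^3)$. The spectral densities are therefore uniformly bounded, and for $\omega\ne0$ they converge to $\alpha/(1-|\hat p|^2)$. This function tends to $D^{-1}\int cu$ at zero. Integration against the Fejér kernel gives the formula for $\chi_E$.

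Since $\mathbb E[\rho_n\mid K_n]=1K_n$, the difference $u_n-u_1^\circ$ is a covariance function. As $\hat c\ge0$, it follows that
$$\int cu\ge\int cu_1^\circ=\hat c(0)+\frac1{2\pi}\int\hat c\,\alpha_1^\circ.$$
For nondegenerate links, $\hat c$ is a nonzero entire function, so it is positive almost everywhere. Also $\alpha_1^\circ\ge0$ has positive integral. The last term is then positive. □

### 3.3 Causal regression

**Lemma 6.** $\|m_n\|_2^2=\chi_E\lambda_n+o(\sqrt n)$.

**Proof.** We have $m_n=\sum_{j=1}^nK_{0,j-1}b_j$, a sum of martingale differences. Fix a good $L$ and put
$$g_j=K_{j-1-L,j-1}b_j,\qquad m_n^L=\sum_{j=L+1}^nP^{j-1-L}g_j.$$
The fields $g_j$ have a common covariance
$$h_L(z)=\mathbb E\iint K_{0,L}(0,y)K_{0,L}(z,y')c(y'-y)\,dy\,dy'.$$
It is integrable by (1). Young's inequality gives $h_L(0)\le|c|_1r_L$, and stationarity gives $\int h_L=S_L$, where $S_L:=\int cu_L^\circ$.

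With $i=j-1-L$, write
$$K_{0,i}g_j-P^ig_j=\sum_{t=1}^iK_{0,t-1}(K_t-P)P^{i-t}g_j.$$
The field $g_j$ is independent of $K_1,\dots,K_i$, so these summands are orthogonal. The $t$-th has squared norm $\lesssim r_{t-1}\|\gamma_{P^{i-t}g_j}\|_2^2$. This is Lemma 2(a) for $t\ge2$, and the pointwise bound by $\gamma$ for $t=1$. The left sides are orthogonal for different $j$. Summing with Lemmas 2(b) and 3 yields
$$\|m_n-m_n^L\|_2^2\lesssim r_L\sqrt n+O_L(1).\tag{10}$$
On the other hand,
$$\|m_n^L\|_2^2=\sum_{i=0}^{n-L-1}\frac1{2\pi}\int|\hat p|^{2i}\hat h_L=\frac{S_L}D\lambda_n+o(\sqrt n),\tag{11}$$
because the $i$-th term is $(S_L+o(1))/(2\sqrt{\pi Di})$. As $L\to\infty$ through good values, $r_L\to0$ and $S_L\to D\chi_E$. □

### 3.4 Reverse regression

The quantity $V_{0,n}$ is harder, because its denominator $\rho_n(0)$ need not concentrate and may vanish. We first analyze the numerator.

For a kernel $Q$ put $Q^\sharp(x,y)=(y-x)Q(x,y)$. Then $(QQ')^\sharp=Q^\sharp Q'+QQ'^\sharp$ and $M_{s,n}=\rho_sK_{s,n}^\sharp$. In particular,
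$$M_{s,n}(0)=\langle M_{s,n-L},w\rangle+M_{n-L,n}(0).\tag{12}$$
Telescoping $M_{s,j}P^{n-j}+\rho_j(P^{n-j})^\sharp$ from $j=s$ to $j=n$ gives
$$M_{s,n}=T_{s,n}+\sum_{j=s+1}^nM_{s,j-1}(K_j-P)P^{n-j},\tag{13}$$
where
$$T_{s,n}=\rho_s(P^{n-s})^\sharp+\sum_{j=s+1}^n\tau_j,\qquad\tau_j=\rho_{j-1}\big[(K_j-P)P^{n-j}\big]^\sharp.$$

**Lemma 7.** *Uniformly in $s<n$, $\|T_{s,n}\|_2^2\lesssim\sqrt{n-s}$. Moreover,*
$$\|T_{0,n}\|_2^2=\big(\tfrac34\chi_E+\tfrac14\chi_C\big)\lambda_n+o(\sqrt n).$$
*If $f_n$ are probability densities with $\hat f_n(\omega/\sqrt n)\to1$ locally uniformly, then $\|\langle T_{0,n},f_n\rangle-T_{0,n}(0)\|_2^2=o(\sqrt n)$.*

**Proof.** The terms of $T_{s,n}$ are orthogonal. Put $k=n-j$. The spectral density of $\tau_j$ is (8) with $\theta=-i\,\partial_\omega(\kappa_j\hat p^k)$. By (2) and (9),
$$\theta(x,\omega)=\hat p(\omega)^{k-1}\big[b_j(x)(1-kD\omega^2)+O(|\omega|+k|\omega|^3)\big]\qquad(|\omega|\le1).\tag{14}$$
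For $|\omega|>1$, the factor multiplying $\hat p^{k-1}$ is $O(k+1)$. Hence $\|\tau_j\|_2^2\lesssim(k+1)^{-1/2}$ for $k\ge2$. For $k\le1$, this bound follows directly from (1) and (5).

Now use
$$\frac1{2\pi}\int e^{-a\omega^2}(1-a\omega^2)^2\,d\omega=\frac34\cdot\frac1{2\sqrt{\pi a}}.$$
As $k\to\infty$, uniformly in $j$, this gives
$$\|\tau_j\|_2^2=\frac{\frac34\int cu_{j-1}+o(1)}{2\sqrt{\pi Dk}}.$$
By Lemmas 4 and 5, the sum over $1\le j\le n$ is $\frac34\chi_E\lambda_n+o(\sqrt n)$.

The remaining term is the convolution of $\rho_s-1$ with $vp_t(v)$, where $t=n-s$. The transform of this function has modulus $t|\hat p'||\hat p|^{t-1}$. By (5) and (2), the term has squared norm $\lesssim\sqrt t$. For $s=0$, its squared norm is
$$\frac{\chi_C}{2\pi}\int(nD\omega)^2e^{-nD\omega^2}d\omega+o(\sqrt n)=\tfrac14\chi_C\lambda_n+o(\sqrt n).$$

For the last claim, insert the factor $|\hat f_n-1|^2$ in these integrals. The terms with $k<\varepsilon n$ contribute $O(\sqrt{\varepsilon n})$. The others contribute $o(\sqrt n)$ by dominated convergence. Let $\varepsilon\to0$. □

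**Lemma 8.** *With $t=n-s$, uniformly in $s$ and $f\in L^1\cap L^2$,*
$$\|M_{s,n}\|_2\lesssim t^{1/4},\qquad\|\langle M_{s,n}-T_{s,n},f\rangle\|_2\lesssim t^{1/4}|f|_2.$$

**Proof.** Put $\mu_t=\sup_s\max_{i\le t}\|M_{s,s+i}\|_2$, which is finite by (1) and (5). Equations (13) and (4) give
$$\|\langle M_{s,n}-T_{s,n},f\rangle\|_2\le A\mu_t|f|_2.$$
Use this in (12), conditionally on $f=w$, together with Lemma 7. The result is $\mu_t\le O_L(t^{1/4})+A\sqrt{r_L}\,\mu_t$. Fixing $L$ with $A\sqrt{r_L}\le1/2$ proves both bounds. □

To handle the denominator, we regard the last block of links as an independent averaging window. Where this window is wide, the normalized denominator concentrates. Where it is narrow, convexity reduces the problem to a shorter chain.

**Lemma 9.** $V_{0,n}=(\frac34\chi_E+\frac14\chi_C)\lambda_n+o(\sqrt n)$.

**Proof.** For a deterministic probability density $f\in L^2$ and $t=n-s$, put
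$$U=\langle M_{s,n},f\rangle,\qquad Y=\langle\rho_n,f\rangle,\qquad\Psi_{s,n}(f)=\mathbb E[U^2/Y].$$
Cauchy–Schwarz and stationarity give
$$\Psi_{s,n}(f)\le V_{s,n}\le Dt.\tag{15}$$

*Step 1: wide windows.* We claim that, as $t\to\infty$, uniformly in $s$ and in $f$ with $|f|_2\le t^{-0.23}$,
$$\Psi_{s,n}(f)=\|\langle T_{s,n},f\rangle\|_2^2+o(\sqrt t).\tag{16}$$
The ratio $U/Y$ is the mean of $y-x$ under the weight $\rho_s(x)K_{s,n}(x,y)f(y)$. By Jensen's inequality,
$$\mathbb E\big[Y|U/Y|^{200}\big]\le\int v^{200}p_t(v)\,dv\lesssim t^{100}.$$

Fix $0<\varepsilon\le1/2$. On $\{|Y-1|\le\varepsilon\}$ we have $|U^2/Y-U^2|\le2\varepsilon U^2$, and $\mathbb EU^2\lesssim\sqrt t$ by Lemma 8. On the complement, $Y|1-Y|^{100/99}\lesssim_\varepsilon|Y-1|^{9/4}$. Hölder's inequality with weight $Y$, followed by (5), gives
$$\mathbb E\big[(U/Y)^2\,Y|1-Y|;\ |Y-1|>\varepsilon\big]\lesssim_\varepsilon t\,\big(|f|_2^{9/4}\big)^{0.99}\le t^{0.49}.$$
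Thus $\Psi_{s,n}(f)=\mathbb EU^2+o(\sqrt t)$. Lemma 8 replaces $M$ by $T$ and proves (16).

*Step 2: lower bound.* Take $f$ uniform on $[0,n^{0.46}]$. Then (15), (16) and Lemma 7 give the required lower bound on $V_{0,n}$.

*Step 3: upper bound.* Let $t$ be large, choose a good $L\in[t^{0.96},2t^{0.96}]$, and put $n'=n-L$. By (12), Minkowski's inequality and the independence of $w$,
$$\sqrt{V_{s,n}}\le\sqrt{V_{n',n}}+\big(\mathbb E[\bar w\,\Psi_{s,n'}(w/\bar w)]\big)^{1/2}.$$
On the event $|w|_2\le t^{-0.23}\bar w$, equation (16) bounds $\Psi_{s,n'}$ by $\|T_{s,n'}\|_2^2+o(\sqrt t)$. On its complement we use (15) and
$$\mathbb E\big[\bar w;\ \bar w<t^{0.23}|w|_2\big]\le t^{0.23}\sqrt{r_L}\lesssim t^{-0.01}.$$
Since $\mathbb E\bar w=1$, we obtain
$$\sqrt{V_{s,n}}\le\sqrt{V_{n',n}}+\Big(\|T_{s,n'}\|_2^2+o(\sqrt t)+O(t^{-0.01})V_{s,n'}\Big)^{1/2}.\tag{17}$$

Put $a_t=t^{-1/4}\sup_s\sqrt{V_{s,s+t}}$, which is finite by (15). Since $L/t\to0$, (17) and Lemma 7 imply
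$$a_t\le O(1)+o(1)\max_{i<t}a_i.$$
So $a_t$ is bounded. Return to (17) with $s=0$. Both $V_{n',n}$ and $n^{-0.01}V_{0,n'}$ are now $o(\sqrt n)$, and Lemma 7 gives the upper bound. □

### 3.5 Inverse regression

**Lemma 10.** *If $\Phi$ is almost surely nondecreasing for every $n$, then*
$$\mathbb E[\rho_n(0)\iota^2]=\chi_E\lambda_n+o(\sqrt n),\qquad\mathbb E[M_{0,n}(0)\iota]=\frac{\chi_E\lambda_n}{2\sqrt2}+o(\sqrt n).$$

**Proof.** *Step 1: replacing $\iota$ by $m_n(0)$.* The martingale $m_n(0)$ has bounded increments. Its conditional variances sum to the conditional mean of $\sum_{j<n}c(Z_j)$ given the links, with both copies started at $0$. Let $\Lambda$ count the $j<n$ with $|Z_j|\le R$. The Markov property and Lemma 3 give
$$\mathbf E_0\Lambda^3\le6\big(\sup_z\mathbf E_z\Lambda\big)^3\lesssim n^{3/2}.$$
By (3), $\|m_n\|_6\lesssim n^{1/4}$.

Monotonicity gives, for every real $z$,
$$\{\iota>z\}\subset\{m_n(-z)\ge z\}\subset\{\iota\ge z\}.\tag{18}$$
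By stationarity, $\iota$ therefore has the law of $m_n(0)$.

For $z=O(n^{1/4})$ we have $\|m_n(-z)-m_n(0)\|_2=o(n^{1/4})$. To see this, insert $|e^{i\omega z}-1|^2$ in (11) and then use (10) with $L\to\infty$. Applying (18) on finite grids of multiples of $n^{1/4}$ shows that $n^{-1/4}(\iota-m_n(0))\to0$ in probability. The sixth moment bound upgrades this to convergence in $L^4$. By (5) and Lemma 8, we may replace $\iota$ by $m_n(0)$ in both claims.

*Step 2: the square.* Fix a good $L$. We have $m_n=m_{n-L}+O_L(1)$, and $\bar w$ is independent of $m_{n-L}$. So (5) gives
$$\mathbb E[\rho_n(0)m_n(0)^2]=\|m_{n-L}\|_2^2+O(\sqrt{r_Ln})+o(\sqrt n).$$
Apply Lemma 6 and let $L\to\infty$.

*Step 3: the cross term.* Put $f=\mathbb Ew$, a fixed probability density with $|f|_2^2\le r_L$. By (12), Lemmas 7 and 8, and (10),
$$\begin{aligned}\mathbb E[M_{0,n}(0)m_n(0)]&=\mathbb E[\langle M_{0,n-L},f\rangle m_{n-L}(0)]+o(\sqrt n)\\&=\mathbb E[T_{0,n-L}(0)m^L_{n-L}(0)]+O(\sqrt{r_Ln})+o(\sqrt n).\end{aligned}$$
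It remains to evaluate $\mathbb E[T_{0,n}(0)m_n^L(0)]$. By orthogonality, $\tau_j$ pairs only with $P^{j-1-L}g_j$.

Put $H(x,x')=\mathbb E[\rho_L^\circ(x)K_{0,L}(0,x')]$. This function decays exponentially in $x'$, uniformly in $x$, and stationarity gives $\iint H(x,x')c(x-x')\,dx\,dx'=S_L$. With $\theta$ as in Lemma 7, the Fourier transform of $y\mapsto\mathbb E[\tau_j(y)g_j(0)]$ is
$$\iint_{|x-x'|\le R}H(x,x')\,e^{i\omega x}\,\mathbb E[\theta(x,\omega)b_j(x')]\,dx\,dx'.$$
Multiply by $\hat p^{j-1-L}/(2\pi)$ and integrate. By (14), the total power of $\hat p$ is $n-L-2$. Uniformly in $j$, with $k=n-j$, we obtain
$$\mathbb E[\tau_j(0)P^{j-1-L}g_j(0)]=\frac{S_L}{2\pi}\int e^{-nD\omega^2/2}(1-kD\omega^2)\,d\omega+o(n^{-1/2})=\frac{S_L(1-k/n)+o(1)}{\sqrt{2\pi Dn}}.$$
The sum over $j$ is $S_L\lambda_n/(2\sqrt2D)+o(\sqrt n)$. Let $L\to\infty$ through good values. □

### 3.6 Comparison of the errors

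**Theorem 1 (Three-quarter law).** *Under the assumptions of Section 2.3, the roughness $\chi_E$ exists and depends only on the law of a link. It is positive for nondegenerate links. As $n\to\infty$, the long-window errors of the optimal predictors satisfy*
$$\mathcal E_{E|C}=Dn-\chi_E\sqrt{Dn/\pi}+o(\sqrt n),$$
$$\mathcal E_{C|E}=Dn-\big(\tfrac34\chi_E+\tfrac14\chi_C\big)\sqrt{Dn/\pi}+o(\sqrt n).$$
*If the causal regression function is almost surely nondecreasing for every $n$, then also*
$$\mathcal E_{\rm inv}=Dn+\big(1-\tfrac1{\sqrt2}\big)\chi_E\sqrt{Dn/\pi}+o(\sqrt n).$$

**Proof.** The statements about $\chi_E$ follow from Lemmas 4 and 5. For the expansions, insert Lemmas 6, 9 and 10 into Lemma 1. □

The limits in Lemma 1 hold almost surely, and the two variances are asymptotically equal. The theorem therefore applies to individual, equally scaled systems.

**Corollary 1 (Error asymmetry in standardized data).** *Under the same assumptions, let $\chi_C\ne\chi_E$ and scale $C$ and $E$ to unit variance. There is an $n_0$, depending on the laws of the profile and the links, with the following property. For each $n\ge n_0$, almost surely for all sufficiently large $\ell$, the optimal causal error is strictly smaller than the optimal anticausal error if $\chi_C<\chi_E$, and strictly larger if $\chi_C>\chi_E$.*

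## 4 Evaluation in Additive Noise Chains

We evaluate the theorem analytically for chains built from the model of [1]:
$$X_j=\phi_j(X_{j-1})+N_j.$$
Let the $\phi_j$ be independent copies of a random increasing homeomorphism $\phi(x)=x+\eta(x)$, where $\eta$ is uniformly bounded, stationary and of finite range. Let the independent noises have a common density $p_N(v)\lesssim e^{-a|v|}$ for some $a>0$. Gaussian, Laplace and uniform noise of any positive variance are allowed.

The assumptions on the links then hold. Each link preserves monotone functions, so $\Phi$ is nondecreasing.

For a concrete mechanism, keep those points $t_i$ of a Poisson process that have no neighbor within distance $1$. Put $\eta=\sum_i\eta_0(\cdot-t_i)$, where $\eta_0\not\equiv0$ is smooth, supported in $[0,1]$, and satisfies $\eta_0'>-1$.

**Corollary 2.** *In this model, suppose that $\phi$ is not almost surely a translation. Then $\chi_E>0$ at every noise level. For a uniform cause and all sufficiently large $n$,*
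$$\mathcal E_{E|C}<\mathcal E_{C|E}<Dn<\mathcal E_{\rm inv},\qquad\text{and}\qquad\frac{Dn-\mathcal E_{C|E}}{Dn-\mathcal E_{E|C}}\to\frac34.$$

**Proof.** We check nondegeneracy. The field $b_1$ has the law of $\eta-\mathbb E\eta$, which is not zero.

Put $\zeta=\phi^{-1}-\mathrm{id}$. This field is bounded, stationary and of finite range, so it has a spectral density. A change of variables gives
$$\int_y^{y'}(\rho_1^\circ-1)=(p_N*\zeta)(y')-(p_N*\zeta)(y).$$
If $\rho_1^\circ(0)=1$ almost surely, then $p_N*\zeta$ is constant. The function $\hat p_N$ is analytic and has only isolated real zeros, so the spectral density of $\zeta$ vanishes almost everywhere. Then $\phi$ is a translation, a contradiction. Apply Theorem 1 with $\chi_C=0$. □

The opposite ordering is equally easy to produce. Take any profile with $\chi_C>0$ and replace $\rho_0(x)$ by $\rho_0(x/a)$. This multiplies $\chi_C$ by $a$ and leaves $\chi_E$ unchanged. For large fixed $a$, the cause is therefore easier to predict in all sufficiently long chains, although its profile remains independent of every mechanism.

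## 5 Related Work

The question and the comparison of inverse with reverse regression come from [1]. Its postulate goes back to information-geometric causal inference [6]. The closest theorem on optimal errors is that of [2], which assumes a monotone regression function, vanishing noise and a covariance condition on the observed pair. Theorem 1 replaces these by depth and stationarity, so neither result contains the other.

Cascades of additive noise models were studied as a model class for causal discovery in [3]. The Dirichlet symmetry in Section 2.2 is classical [4], and independent Dirichlet priors were used for causal inference in [10]. A connection between independent mechanisms and the arrow of time was developed in [11].

Mathematically, our chain is a random walk in a space-time random environment. On the lattice, the $n^{1/4}$ fluctuations of its conditional mean are due to Ferrari and Fontes [7] and to Balázs, Rassoul-Agha and Seppäläinen [8]. Lemma 6 is their variance formula in our setting, and $\chi_E$ corresponds to the constant $\kappa$ of [8]. The backward walk of [8] runs through the environment in reverse time order. It is not the Bayes inverse of the chain, which is the object of Lemma 9.

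Dunlap and Gu [9] showed that the density of a stochastic flow retains a local random factor. Their proof isolates a final block of time, and we use the same device in Lemma 4. The additional steps here are the expansion (13) of the posterior first moment and the recursion (17), which removes the local factor without any lower bound on the density.

## 6 Contributions

**Independence of mechanisms:** Within the class studied, Theorem 1 identifies what must be added to independence to obtain an error asymmetry. The cause density must be smoother than the density that the mechanisms themselves produce, apart from the boundary case $\chi_C=\chi_E$.

**Causal inference:** Corollary 1 justifies comparing regression errors for long stationary chains on long windows, including chains with non-monotone links and non-additive noise. It also shows that the comparison is systematically wrong when $\chi_C>\chi_E$.

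**Inverse vs reverse regression:** For nondegenerate links with nondecreasing $\Phi$, the inequality $\mathcal E_{E|C}<\mathcal E_{\rm inv}$ proposed in [1] holds in long chains for every value of $\chi_C$. However, inverse regression then has a larger squared error than guessing $C=E$. Whatever it offers in terms of bias comes at this price.

## 7 Conclusion

For long chains of independent, identically distributed stationary mechanisms satisfying the range and envelope conditions of Section 2.3, the long-window errors obey
$$\mathcal E_{C|E}-\mathcal E_{E|C}=\frac{\chi_E-\chi_C}{4}\sqrt{\frac{Dn}{\pi}}+o(\sqrt n).$$
The shape of the mechanisms and the law of the noise enter only through $D$ and $\chi_E$. The boundary case $\chi_C=\chi_E$, windows of length comparable to $\sqrt n$, and vector-valued chains are left open.
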